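# A Short Proof of Strong Convergence for Projections onto Uniformly Convex Pieces of Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonconvex feasibility problems can be treated by projection methods when the constraint sets are unions of convex pieces. Chrétien and Bondon obtained strong convergence of an extrapolated block method in Hilbert space when the pieces are uniformly convex with a common modulus. We give a short, self-contained proof of their theorem, under weaker conditions on the weights and blocks. As in their proof, each projection must lie in the same piece as a reference point, and the reference points must have summable increments. Their printed hypothesis is weaker than this, and we show by an example that it does not suffice. The same argument proves their second theorem, on projections onto auxiliary ellipsoids, as printed.

**Keywords:** projection methods; nonconvex sets; uniformly convex sets; Fejér monotonicity; strong convergence

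## 1. Introduction

### 1.1. Background and Goal

A feasibility problem asks for a point satisfying several constraints at once. Let $(S_i)_{i\in I}$ be a finite family of proximinal subsets of a real Hilbert space $\mathcal H$, so that every point of $\mathcal H$ has a nearest point in each $S_i$. We look for a point of $S=\bigcap_{i\in I}S_i$ by projecting onto the individual sets.

Even for two closed convex sets, alternating projections may fail to converge strongly [1]. Uniform convexity is a classical remedy, used by Gubin, Polyak and Raik [2], by Ottavy [3], and by Butnariu and Censor [4]. Chrétien and Bondon studied unions of convex sets in [5] under a compactness assumption. In [6] they replaced compactness by uniform convexity of the pieces, building on Ottavy's estimates.

Our goal is to simplify the proof of their main result, [6, Theorem 1]. We know of no proof of it other than the original one.

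### 1.2. Preliminaries on Projections and Uniform Convexity

We write $\langle\cdot\mid\cdot\rangle$, $|\cdot|$ and $d$ for the scalar product, norm and distance, and $B(c,\rho)$ for a closed ball. A chosen nearest point to $x$ in $S_i$ is denoted by $p_i(x)$. Proximinal sets are closed.

Let $p$ be a nearest point to $x$ in a convex set $C$. Kolmogorov's criterion states that

$$\langle x-p\mid p-y\rangle\ge 0\qquad\text{for all }y\in C. \tag{1}$$

If $B(c,\rho)\subset C$, the choice $y=c+\rho(x-p)/|x-p|$ gives

$$\langle x-p\mid p-c\rangle\ge\rho\,|x-p|, \tag{2}$$

which also holds when $x=p$.

**Definition 1.** A *modulus* is a nondecreasing function $b:[0,\infty)\to[0,\infty)$ with $b(t)>0$ for $t>0$. A convex set $C$ is *$b$-uniformly convex* if $B\big((x+y)/2,\,b(|x-y|)\big)\subset C$ for all $x,y\in C$.

### 1.3. The Algorithm and Its Hypotheses

Conditions labelled $\mathrm C_k$ keep their numbers from [6].

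**Definition 2** (the method of [6, Definition 4]). Fix $x_0\in\mathcal H$, $\alpha,\lambda\in(0,1]$ and $M\in\mathbb N$. At step $n$, choose a block $I_n\subset I$, put $q_{i,n}=p_i(x_n)$, and set

$$x_{n+1}=x_n+\sum_{i\in I_n}w_{i,n}(q_{i,n}-x_n). \tag{3}$$

The weights are $w_{i,n}=\lambda_n\alpha_{i,n}$, where, for every $n$:

- $\mathrm C_1$. $\operatorname{Card}(I_n)>1$ and $I_n\cup\dots\cup I_{n+M}=I$.
- $\mathrm C_2$. $\alpha_{i,n}\ge\alpha$ for $i\in I_n$, and $\sum_{i\in I_n}\alpha_{i,n}=1$.
- $\mathrm C_3$. $\lambda\le\lambda_n\le\mu_n$, where $\mu_n=1$ if $q_{i,n}=x_n$ for all $i\in I_n$, and otherwise
$$\mu_n=\frac{\sum_{i\in I_n}\alpha_{i,n}|q_{i,n}-x_n|^2}{\big|\sum_{i\in I_n}\alpha_{i,n}(q_{i,n}-x_n)\big|^2}.$$

A test precedes each step. If some $q_{j,n}$ with $j\in I_n$ belongs to $\bigcap_{i\in I_n}S_i$, the block is enlarged to $I$. If some $q_{j,n}$ then belongs to $S$, one takes $x_{n+1}=q_{j,n}$. Below, $I_n$ always denotes the block after this test.

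A run that reaches $S$ is constant from then on, so its convergence is trivial. Every other run has the following two properties, where $w_{i,n}=0$ for $i\notin I_n$.

- $\mathrm A_1$. $|x_{n+1}-x_n|^2\le\sum_{i\in I_n}w_{i,n}|q_{i,n}-x_n|^2$ for every $n$.
- $\mathrm A_2$. The weights are nonnegative, and $\sum_n w_{i,n}=\infty$ for every $i\in I$.

Indeed, $\mathrm A_1$ follows from $\lambda_n\le\mu_n$. Property $\mathrm A_2$ holds because $w_{i,n}\ge\lambda\alpha$ infinitely often. We use nothing else about the parameters.

To state the geometric hypotheses, [6] defines

$$T_{i,n}=\bigcup\{C\subset S_i : C\text{ convex},\ p_i(x_n)\in C\},\qquad T_n=\bigcap_{i\in I_n}T_{i,n}. \tag{4}$$

Its Theorem 1 asserts strong convergence to a point of $S$ under the following conditions.

- $\mathrm C_4$. Every $T_n$ is nonempty.
- $\mathrm C_6$. There are points $z_n\in T_n$ with $\sum_n|z_{n+1}-z_n|<\infty$.
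- $\mathrm C_7$. For some modulus $b$, every $S_i$ is a union of $b$-uniformly convex pieces, none of them a single point.

The proof in [6] begins by taking one uniformly convex piece that contains both $p_i(x_n)$ and $z_n$. It thus reads the union in (4) as running over the pieces in $\mathrm C_7$. With this reading, the hypotheses imply:

- $\mathrm U$. There are a modulus $b$ and points $z_n$ with $\sum_n|z_{n+1}-z_n|<\infty$ such that, for every $n$ and $i\in I_n$, some $b$-uniformly convex subset of $S_i$ contains both $p_i(x_n)$ and $z_n$.

The distinction matters. If (4) runs over all convex subsets, as printed, the assertion is false (Section 5).

### 1.4. Contributions

We prove the theorem under $\mathrm U$, $\mathrm A_1$ and $\mathrm A_2$. In particular, the weights need no positive lower bound, and the gaps between uses of a set may be unbounded.

The proof in [6] works with the radii $b(|p_i(x_n)-z_n|)$, which depend on $i$. It quotes three inequalities of Ottavy, establishes a five-part asymptotic lemma, and compares the projections onto different sets along a subsequence. We instead keep the term $|x_n-p_i(x_n)|^2$, which is dropped in [6, (9)]. This gives a decrease whose coefficient depends only on $|x_n-z_n|$. One telescoping sum then replaces all of those steps.

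The same sum proves [6, Theorem 2]. The reverse Cauchy–Schwarz inequality, the two geometric claims and the three-case analysis used there are no longer needed.

Several ingredients are known. The use of an inscribed ball to bound step lengths is classical; see [2] and [7, Chapter 5]. The alternative between approaching $z_n$ and having summable steps is already in [6]. Absorbing summable errors is standard for quasi-Fejér sequences [8], and the divergence condition in $\mathrm A_2$ goes back to Aharoni and Censor [9].

## 2. A Convergence Lemma

In this section the points $q_{i,n}$ are arbitrary.

**Lemma 1.** *Let $(x_n)$ satisfy (3), $\mathrm A_1$ and $\mathrm A_2$. Let $\varphi$ be a modulus, and let $(z_n)$ satisfy $\sum_n|z_{n+1}-z_n|<\infty$. Suppose that, for every $n$ and $i\in I_n$, the number $g_{i,n}=|x_n-z_n|^2-|q_{i,n}-z_n|^2$ satisfies*

- *(i) $g_{i,n}\ge\varphi(|x_n-z_n|)\,|x_n-q_{i,n}|$;*
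- *(ii) $g_{i,n}\ge\frac12\, d(x_n,S_i)^2$.*

*Then $(x_n)$ converges strongly to a point of $S$.*

**Proof.** Put $r_n=|x_n-z_n|$, $s_n=|x_{n+1}-z_n|$ and $G_n=\sum_{i\in I_n}w_{i,n}g_{i,n}\ge0$. Expanding the square and using (3) and $\mathrm A_1$, we get

$$s_n^2-r_n^2\le\sum_{i\in I_n}w_{i,n}\Big(|q_{i,n}-x_n|^2+2\langle q_{i,n}-x_n\mid x_n-z_n\rangle\Big)=-G_n.$$

In particular, $s_n\le r_n$. Let $e_n=\sum_{k\ge n}|z_{k+1}-z_k|$. The triangle inequality gives $r_{n+1}+e_{n+1}\le s_n+e_n$, so

$$G_n\le r_n^2-s_n^2\le(r_n+e_n)^2-(s_n+e_n)^2\le(r_n+e_n)^2-(r_{n+1}+e_{n+1})^2.$$

Hence $\sum_nG_n<\infty$ and $r_n+e_n$ is nonincreasing. Since $e_n\to0$, the sequence $(r_n)$ has a limit $r$.

If $r=0$, then $(x_n)$ converges to the limit of the Cauchy sequence $(z_n)$. If $r>0$, then (3) and (i) give

$$\varphi(r/2)\,|x_{n+1}-x_n|\le G_n$$

for all large $n$, so the steps are summable. In both cases $(x_n)$ has a strong limit $x^*$.

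For each $i$, (ii) gives $\sum_nw_{i,n}\,d(x_n,S_i)^2\le2\sum_nG_n<\infty$. Since $d(x_n,S_i)\to d(x^*,S_i)$, condition $\mathrm A_2$ forces $d(x^*,S_i)=0$. As $S_i$ is closed, $x^*\in S_i$. $\square$

## 3. The Strong Convergence Theorem

**Theorem 1.** *Let $(x_n)$ be generated by Definition 2 or, more generally, by (3) with $q_{i,n}=p_i(x_n)$ under $\mathrm A_1$ and $\mathrm A_2$. If $\mathrm U$ holds, then $(x_n)$ converges strongly to a point of $S$.*

**Proof.** By Section 1.3, we may assume $\mathrm A_1$ and $\mathrm A_2$. Fix $n$ and $i\in I_n$, and write $x=x_n$, $p=p_i(x_n)$, $z=z_n$. Let $C\subset S_i$ be the set given by $\mathrm U$. Then $p$ is a nearest point to $x$ in $C$. By (2) with $c=(p+z)/2$ and $\rho=b(|p-z|)$,

$$g_{i,n}=|x-p|^2+2\langle x-p\mid p-z\rangle\ge|x-p|\,\big(|x-p|+4b(|p-z|)\big).$$

This gives condition (ii) of Lemma 1. At least one of $|x-p|$ and $|p-z|$ is at least $|x-z|/2$, so it also gives (i) with $\varphi(t)=\min\{t/2,\,4b(t/2)\}$. Lemma 1 completes the proof. $\square$

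## 4. Projections onto Auxiliary Ellipsoids

The second method of [6] requires no uniform convexity of the $S_i$. Here we read (4) literally, so $a\in T_{i,n}$ means only that $[a,p_i(x_n)]\subset S_i$.

**Definition 3** (the method of [6, Definition 5]). Fix $\gamma\in(0,1)$ and points $a_n\in T_n$. Let $B_{i,n}$ be the closed solid ellipsoid of revolution with major axis $[a_n,p_i(x_n)]$ and with ratio $\gamma$ between its minor and major axes. Run the method of Definition 2 with $q_{i,n}$ equal to the projection of $x_n$ onto $B_{i,n}$.

Since $p_i(x_n)\in B_{i,n}$, a run that reaches $S$ is again constant from then on. All other runs satisfy $\mathrm A_1$ and $\mathrm A_2$.

**Theorem 2.** *Let $(x_n)$ be generated by Definition 3 or, more generally, by (3) with these $q_{i,n}$ under $\mathrm A_1$ and $\mathrm A_2$. If $\sum_n|a_{n+1}-a_n|<\infty$, then $(x_n)$ converges strongly to a point of $S$.*

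**Proof.** We apply Lemma 1 with $z_n=a_n$. Fix $n$ and $i\in I_n$, and write $x,a,p,q$ for $x_n,a_n,p_i(x_n),q_{i,n}$. With $c=(a+p)/2$ and $R=|p-a|/2$, we have

$$B(c,\gamma R)\subset B_{i,n}\subset B(c,R).$$

The outer inclusion gives $\langle p-q\mid q-a\rangle=R^2-|q-c|^2\ge0$. Criterion (1) on $[a,p]\subset S_i$ gives $\langle x-p\mid p-a\rangle\ge0$. Hence

$$\langle x-q\mid p-a\rangle=\langle x-p\mid p-a\rangle+\langle p-q\mid q-a\rangle+|p-q|^2\ge|p-q|^2.$$

Combining this with (2) for the inner ball, we obtain

$$\begin{aligned}g_{i,n}&=|x-q|^2+2\langle x-q\mid q-c\rangle+\langle x-q\mid p-a\rangle\\&\ge|x-q|^2+2\gamma R\,|x-q|+|p-q|^2.\end{aligned}$$

Since $|x-a|\le|x-q|+2R$, the first two terms give (i) with $\varphi(t)=\gamma t$. The first and last terms sum to at least $\frac12|x-p|^2$, which gives (ii). $\square$

## 5. A Counterexample to the Literal Reading

This section justifies the reading adopted in Section 1.3. The proofs above do not depend on it. The sequence $(y_n)$ below comes from the Gaussian construction of Bauschke and Tung [10, Sections 2 and 3]. We build two sets for which it is an orbit of the algorithm.

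**Proposition 1.** *There are proximinal sets $S_1,S_2\subset L^2(\mathbb R)$, both containing $0$, and a run of Definition 2 that does not converge strongly, although $\mathrm C_4$, $\mathrm C_6$ and $\mathrm C_7$ hold with (4) read literally.*

**Proof.** *The sequence.* For $n\ge0$, put

$$t_n=\sum_{k=1}^n\frac1k,\qquad \rho_n=\exp\Big(-\sum_{k=1}^n\frac1{k^2}\Big),\qquad u_n(s)=\pi^{-1/4}e^{-(s-2t_n)^2/2},\qquad y_n=\rho_nu_n.$$

A Gaussian integral gives $\langle u_n\mid u_m\rangle=e^{-(t_n-t_m)^2}$. Since $t_n\to\infty$, the translates $u_n$ tend weakly to $0$. Thus $y_n$ tends weakly to $0$ while $|y_n|\to e^{-\pi^2/6}>0$, so $(y_n)$ has no strong limit.

Let $L_m=\mathbb Ru_m$. The orthogonal projection of $y_n$ onto $L_{n+1}$ is $y_{n+1}\ne y_n$, and

$$d(y_n,L_m)^2=\rho_n^2\big(1-e^{-2(t_n-t_m)^2}\big).$$

If $m\notin\{n,n+1\}$, then $|t_n-t_m|>t_{n+1}-t_n$, so $d(y_n,L_m)-|y_n-y_{n+1}|>0$. For fixed $m$, this difference tends to $e^{-\pi^2/6}$ as $n\to\infty$. For each $m\ge1$, we can therefore choose $\varepsilon_m\in(0,1/m]$ such that

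$$d(y_n,L_m)>|y_n-y_{n+1}|+2\varepsilon_m\qquad\text{for all }n\notin\{m-1,m\}. \tag{5}$$

*The sets.* For $m\ge1$, the unit vector $v_m=(y_m-y_{m-1})/|y_m-y_{m-1}|$ is orthogonal to $L_m$. Define

$$K_m=[0,y_m]+B(\varepsilon_mv_m,\varepsilon_m),\qquad S_1=\bigcup_{m\text{ odd}}K_m,\qquad S_2=\bigcup_{m\text{ even}}K_m.$$

Each $K_m$ is weakly compact, contains $[0,y_m]$, and lies within distance $2\varepsilon_m$ of that segment. A sequence in $S_i$ has either a subsequence in a single $K_m$, or a subsequence taken from sets $K_m$ with $m\to\infty$. In the second case the subsequence tends weakly to $0\in S_i$. Thus $S_i$ is weakly sequentially compact. It is therefore proximinal, by weak lower semicontinuity of the norm.

Each $S_i$ is a union of balls of radii $\varepsilon\in(0,1]$. Take two points at distance $t$ in such a ball, and let $\delta$ be the distance from their midpoint to the center. The parallelogram law gives $\varepsilon^2-\delta^2\ge t^2/4$, hence $\varepsilon-\delta\ge t^2/8$. So $\mathrm C_7$ holds with $b(t)=t^2/8$.

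*The run.* Let $n\ge1$. The point $y_n$ lies in the set $S_i$ whose index has the parity of $n$. Its unique projection onto the other set is $y_{n+1}$. Indeed, (5) gives $d(y_n,K_m)>|y_n-y_{n+1}|$ for $m\notin\{n,n+1\}$. Moreover, every $y\in K_{n+1}$ satisfies $\langle y-y_{n+1}\mid v_{n+1}\rangle\ge0$, and hence

$$|y-y_n|^2\ge|y-y_{n+1}|^2+|y_{n+1}-y_n|^2.$$

In particular, $y_n\notin S_1\cap S_2$ for all $n\ge1$.

Take $x_0=y_1$, $I_n=\{1,2\}$, $\alpha_{i,n}=1/2$ and $\lambda_n=2$. By induction, the test is never triggered, $\mu_n=2$, and $x_n=y_{n+1}$. Conditions $\mathrm C_1$–$\mathrm C_3$ hold. Since $[0,y_m]\subset K_m$, we have $0\in T_n$ for all $n$, so $\mathrm C_4$ and $\mathrm C_6$ hold with $z_n=0$. $\square$

## 6. Conclusions

Both convergence theorems of [6] follow from Kolmogorov's criterion and one telescoping sum. The first holds when each projection shares a uniformly convex piece with the reference point, as in the original proof, and it can fail when they share only a segment. For the second, a segment suffices because the ellipsoid supplies the inscribed ball. In both, the lower bounds on the weights and the bounded gaps between uses of a set can be replaced by $\mathrm A_2$.
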